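# Projection-based Methods with Arbitrary Fixed Momentum under Sparsity and Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nonconvex feasible set, the projected heavy-ball method is known to reach stationary points if its momentum parameter $\beta$ is below $1/2$, or if a safeguard may reduce it. We ask whether such precautions are needed on the sets met in applications.

We consider closed sets defined by the signs of the variables, a class that contains sparsity, complementarity, switching and vanishing constraints. On these sets, for every fixed $\beta\in[1/2,1)$ and every $L$-smooth objective bounded from below, the method has square-summable steps and accumulates only at proximally stationary points, provided that
$$\alpha L\le c\,\frac{(1-\beta)^3}{\log\frac1{1-\beta}}.$$
Here $\alpha$ is the stepsize and $c$ is an absolute constant. No line search, restart or restricted isometry assumption is used.

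We then show that the order of this bound is exact as $\beta\to1$, logarithm included. With a larger constant in place of $c$, heavy-ball hard thresholding started at the origin can approach a cycle of non-stationary points.

## 1 Introduction

We consider problems of the form
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } x\in D, \tag{1}$$
where $\nabla f$ is $L$-Lipschitz and $D$ is a closed, possibly nonconvex set with an available projection $P_D$. The standard examples of such *geometric constraints* are cardinality, complementarity, switching, vanishing and rank constraints [1, 2]. The projected gradient method, called Iterative Hard Thresholding in the cardinality case [3], accumulates at proximally stationary (P-stationary) points. This is the strongest first-order guarantee available for (1) [4].

Adding Polyak's momentum term [5] gives the iteration
$$x_{k+1}\in P_D\big(x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})\big),\qquad x_{-1}=x_0\in D. \tag{2}$$
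For convex $D$, every $\beta\in[0,1)$ is admissible, with $\alpha L<2(1-\beta)$ [6]. For nonconvex $D$, the known condition is $\alpha L<1-2\beta$ [7, 8], which excludes a customary value like $\beta=0.9$ for every stepsize. Lapucci and Scuppa [2] recently allowed large trial values of $\beta$ on arbitrary closed sets. They backtrack along a curve on which $\beta$ vanishes faster than $\alpha$, so that the method can fall back on a projected gradient step.

The results specific to sparsity that we know of are of two kinds. Some assume restricted isometry conditions [9–11]. Others accept or tune the extrapolation through tests on the support or on the objective [12, 13]. Neither kind covers (2) with a large fixed $\beta$ and a general objective. The construction in [2] thus suggests the following question, which does not seem to have been raised:

> *On the concrete sets that motivate problem (1), does the momentum ever have to be reduced? If it does not, how small must the stepsize be?*

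We give an answer for *sign-pattern sets*, which cover the first four of the five examples above. Let
$$\zeta(\beta)=\frac{(1-\beta)^3}{\log(1/(1-\beta))}.$$
We prove that there are absolute constants $c_0,C_0>0$ such that:

- for every $\beta\in[1/2,1)$, iteration (2) accumulates only at P-stationary points if $\alpha L\le c_0\zeta(\beta)$ (Theorem 4.8);
- for $\beta$ close to $1$ and $\alpha L\ge C_0\zeta(\beta)$, it can fail on every sparsity set whose sparsity level is large enough (Theorem 5.3).

Hence the barrier $\beta<1/2$ disappears on these sets. The largest stepsize that is safe in all dimensions has order $\zeta(\beta)/L$, far below the order $(1-\beta)/L$ that is safe on convex sets.

The convergence proof does not use a function that decreases at each iteration. It follows each coordinate between its changes of sign, and uses the dyadic decomposition behind the Rademacher–Menshov inequality [14]. For the negative result we prescribe a cycle and then interpolate an objective. This strategy comes from the unconstrained case [15, 16], while the cycle itself is specific to thresholding.

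Section 2 collects the preliminary material, and Section 3 shows the obstacles through two examples. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 concludes, and two verifications are deferred to Appendix A.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

**Definition 2.1.** The *proximal normal cone* $\widehat{\mathcal N}^P_D(x)$ at $x\in D$ consists of the vectors $v$ such that $x\in P_D(x+tv)$ for some $t>0$. The point $x$ is *P-stationary* if $-\nabla f(x)\in\widehat{\mathcal N}^P_D(x)$.

P-stationarity implies Bouligand stationarity, which implies Mordukhovich (M-) stationarity [4]. On the set $\{x:\|x\|_0\le s\}$, even M-stationarity requires $\nabla_if(x)=0$ whenever $x_i\ne0$ [2, Sec. 3].

**Definition 2.2.** A nonempty closed set $D\subseteq\mathbb R^n$ is a *sign-pattern set* if $(\lambda_1x_1,\dots,\lambda_nx_n)\in D$ for all $x\in D$ and all $\lambda_1,\dots,\lambda_n\ge0$.

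The class is closed under products, intersections and finite unions. It contains the sparse, group-sparse and nonnegative sparse vectors. It also contains the complementarity set $\{a,b\ge0,\ ab=0\}$, the switching set $\{ab=0\}$ and the vanishing set $\{a\ge0,\ ab\le0\}$.

The following is the only property of these sets that we use.

**Proposition 2.3.** *Let $D$ be a sign-pattern set, $x\in D$ and $y\in P_D(z)$. Then $y_i\in\{0,z_i\}$ for all $i$, and*
$$\sum_{i:\ x_iz_i>0,\ y_i=0}z_i^2\ \le\sum_{i:\ y_i\ne0,\ x_iy_i\le0}y_i^2 .$$

*Proof.* If $y_i\notin\{0,z_i\}$, a slight rescaling of $y_i$ gives a feasible point closer to $z$. This proves the first claim, and hence $\|z-y\|^2=\|z\|^2-\|y\|^2$.

Let $w_i=z_i$ if $x_iz_i>0$, and $w_i=0$ otherwise. Then $w\in D$ and $\|z-w\|^2=\|z\|^2-\|w\|^2$, so $\|w\|^2\le\|y\|^2$. Cancelling the common terms gives the inequality. ∎

Section 5 needs a form of Wells' extension theorem.

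**Proposition 2.4** ([17]; see also [18, Thm. 3.4]). *Let $K\subseteq\mathbb R^n$, $F:K\to\mathbb R$, $G:K\to\mathbb R^n$ and $\lambda>0$. Suppose that any two points of $K$ can be labelled $x,y$ so that*
$$\|G(y)-G(x)\|\le\lambda\|y-x\|,\qquad |F(y)-F(x)-\langle G(x),y-x\rangle|\le\lambda\|y-x\|^2 .$$
*Then $F$ extends to a function on $\mathbb R^n$ whose gradient is $7\lambda$-Lipschitz and equals $G$ on $K$.*

Indeed, the cited theorem gives a $\bar L$-Lipschitz gradient whenever, for all $x,y\in K$,
$$F(y)-F(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac{\bar L}4\|y-x\|^2-\tfrac1{4\bar L}\|G(y)-G(x)\|^2 .$$
Under our hypotheses the left side is at most $\frac32\lambda\|y-x\|^2$ in absolute value, so $\bar L=7\lambda$ works.

## 3 Projection can Defeat the Damping of the Momentum

Some structure on $D$ is indispensable, as an elementary example shows.

**Example 3.1.** Let $D=\mathbb Z$ and $\beta\in(1/2,1)$, and let $\alpha,L>0$ be arbitrary. Take $f(x)=\frac L2\big(\frac1{\alpha L}-x\big)_+^2$ and $x_0=0$, so that $x_1=1$. If $x_k-x_{k-1}\ge1$, the point to be projected is at least $x_k+\beta$, and therefore $x_{k+1}-x_k\ge1$. The iterates never slow down, however small $\alpha$ is.

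Hard thresholding can also lengthen the steps.

**Example 3.2.** Let $D=\{x\in\mathbb R^3:\|x\|_0\le2\}$, $\beta=0.9$ and $f$ constant. From $x_{k-1}=(1,0,0.8)$ and $x_k=(0,0.8,0.8)$ we obtain $x_{k+1}=(-0.9,1.52,0)$. The squared step grows from $1.64$ to $1.9684$. Thus the merit function $f(x_k)+\mu\|x_k-x_{k-1}\|^2$ of [6–8] increases for every $\mu>0$.

Here the first variable, just set to zero, reappears with the opposite sign and displaces the third. The third can then reappear in the same way. The main task of the next section is to control such chains.

## 4 The Projected Method with a Fixed Momentum Parameter

Throughout this section we work under the following hypotheses.

**Assumption 4.1.** The set $D$ is a sign-pattern set, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, $f^*=\inf_{\mathbb R^n}f$ is finite, and $\beta\in[1/2,1)$. The sequence $\{x_k\}$ satisfies (2), with any choice of projections.

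Set
$$\varepsilon=1-\beta,\qquad v_k=x_k-x_{k-1},\qquad g_k=-\alpha\nabla f(x_k),\qquad z_k=x_k+\beta v_k+g_k,$$
and fix a horizon $N$. In Sections 4.1 and 4.2 we treat one coordinate at a time and omit its index, so these symbols denote scalars unless they appear inside a norm.

### 4.1 Runs of a coordinate

**Definition 4.2.** A *run* is a maximal interval $\{a,\dots,b\}\subseteq\{0,\dots,N\}$ on which $x_k$ has a constant sign $\sigma\in\{\pm1\}$. Its *entry value* is $e=|x_a|$ if $a\ge1$, and $e=0$ if $a=0$. Its *exit value* is $t=(\sigma z_b)_+$ if $b<N$, and $t=0$ if $b=N$.

Apply Proposition 2.3 to $(x_k,z_k,x_{k+1})$ and sum over $k<N$. With sums over all runs of all coordinates, we get
$$\sum t^2\le\sum e^2=:E. \tag{3}$$
Along a run the projection is inactive, so that
$$v_k=\beta^{k-a}v_a+\sum_{m=a}^{k-1}\beta^{k-1-m}g_m\quad(a\le k\le b),\qquad \sigma v_a\ge e. \tag{4}$$
For $\sigma=\pm1$ let $p_k^\sigma=\sum_{m=0}^{k-1}\beta^{k-1-m}(\sigma g_m)_+$. Applying (4) to a run of sign $-\sigma$ gives
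$$\sigma x_k<0\ \Longrightarrow\ \sigma(z_k-x_k)\le p^\sigma_{k+1}. \tag{5}$$

For a run of sign $\sigma$ we write $p=p_a^\sigma$, and we use two further terms.

- The run is a *rebound* if $a\ge2$, $x_{a-1}=0$ and $\sigma x_{a-2}<0$. The run ending at $a-2$ is then its *parent*.
- The run is *free* if $a\ge1$, $b\le N-2$ and $I:=\sum_{m=a}^{b+1}(\sigma g_m)_-\le e/10$.

**Proposition 4.3.** *Every run has the following properties.*

(a) *If $b<N$, then $|x_b|\le t+p^{-\sigma}_{b+1}$.*

(b) *If it is a rebound and its parent has exit value $t'$, then $e=|v_a|\le\beta t'+p$. Otherwise, $e\le|v_a|\le p$.*

(c) *If it is free, then $t^2\ge(1+\varepsilon/2)(e^2+r^2)$, where $r$ is the entry value of its rebound, or $0$ if it has none.*

*Proof.* Item (a) is (5) with the opposite sign. For the rest, assume $\sigma=1$.

(b) The case $a=0$ is trivial. If $x_{a-1}<0$, then $v_a\le p$ by (5). If $x_{a-1}=0$, then $e=v_a=-\beta x_{a-2}+g_{a-1}$. This is at most $p$ when $x_{a-2}\ge0$. When $x_{a-2}<0$, item (a) for the parent gives
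$$e\le\beta(t'+p^{+1}_{a-1})+g_{a-1}\le\beta t'+p.$$

(c) For $a\le k\le b+2$ let $U_k=x_a-\beta x_{a-1}+\sum_{m=a}^{k-1}g_m$, and let $U=U_{b+2}$. Then
$$x_k=\beta x_{k-1}+U_k\quad(a\le k\le b),\qquad z_b=\beta x_b+U_{b+1}.$$
Since $x_{a-1}\le0$ and the run is free, $0.9e\le U_k\le U+I\le\frac{10}9U$ for all these $k$. It follows that
$$1.35\,e\le0.9(1+\beta)e\le t\le\frac{10\,U}{9\varepsilon}.$$
If $r\le e/2$, then $t^2\ge1.8e^2\ge1.25(e^2+r^2)$, which suffices. If $r>e/2$, we use $r=\beta x_b-g_{b+1}$, that is, $t=r+U$. Then $U\ge0.9\varepsilon r$ and $U\ge0.9e$, so
$$t^2=(r^2+rU)+(rU+U^2)\ge(1+0.9\varepsilon)r^2+1.26\,e^2 .\qquad∎$$

Comparing these inequalities with (3) shows that changes of sign pattern can only be sustained by runs that are not free.

**Proposition 4.4.** *We have $\varepsilon E\le6\sum_{\mathrm{not\ free}}pe$.*

*Proof.* Consider a run that is neither free nor the rebound of a free run, and put $t'=0$ if it has no parent. Proposition 4.3(b) gives $e^2\le\beta t'e+pe$, hence $e^2\le\beta^2t'^2+2pe$, and therefore
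$$(1+\varepsilon/2)e^2\le t'^2+3pe.$$
Add these inequalities to those of Proposition 4.3(c). Each entry value appears at least once and each exit value at most once. Thus $(1+\varepsilon/2)E\le\sum t^2+3\sum_{\rm not\ free}pe$, and (3) concludes the proof. ∎

### 4.2 Estimates over blocks of iterations

Let $T$ be a power of two with $A:=\varepsilon^2T\ge2$, and let $N=JT$ with $J\ge1$. The hidden constants in this subsection do not depend on $A$.

For $0\le j<J$, the $j$-th *block* is $B_j=\{jT,\dots,(j+1)T\}$. *Step $k$*, the move from $x_{k-1}$ to $x_k$, belongs to block $j$ if $jT<k\le(j+1)T$. For each coordinate, define
$$\gamma_j=g_{jT},\qquad\delta_j=\max_{k\in B_j}|g_k-\gamma_j|,\qquad V_j(x)^2=\max_{k_0<\dots<k_q\text{ in }B_j}\ \sum_{l=1}^q(x_{k_l}-x_{k_{l-1}})^2 .$$
A block is *full* for that coordinate if it is contained in a run. Summing over all coordinates and blocks, set
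$$W=\sum\gamma_j(x_{(j+1)T}-x_{jT}),\qquad\Delta=\sum\delta_j^2,\qquad\mathcal V=\sum V_j(x)^2,$$
$$\Gamma_0=\sum_{\rm full}\gamma_j^2,\qquad\Gamma_\partial=\|g_0\|^2+\|g_N\|^2,\qquad\Gamma=\Gamma_0+\Gamma_\partial .$$

It is convenient to use $\omega_j=\sum_l2^{-|l-j|}\delta_l$, which satisfies $\sum\omega_j^2\le9\Delta$. For $m\in B_l$ we have $|g_m-\gamma_j|\le2^{|l-j|+1}\omega_j$. Since $\beta^T\le e^{-A/\varepsilon}<1/8$, it follows that
$$\sum_{m<k}\beta^{k-1-m}|g_m-\gamma_j|^q\lesssim\omega_j^q/\varepsilon\qquad(k\in B_j,\ q=1,2). \tag{6}$$

We now split the runs into two classes.

A run is *short* if $a\ge1$, $b\le N-2$ and it contains no block. Its length $\ell=b-a+1$ is then less than $2T$. We assign it to the block $j$ of step $a$, so that $|g_m-\gamma_j|\lesssim\omega_j$ for $a\le m\le b+1$. The short runs of one coordinate assigned to one block have total length at most $3T$.

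The other runs are *long*. A long run *meets* block $j$ if one of the steps $a,\dots,b+1$ belongs to it. In that case $j$ is within distance $2$ of $0$, of $J$, or of the index of a full block. Moreover, each block is met by a bounded number of long runs of each coordinate. Therefore
$$\sum_{\text{long runs}}\ \sum_{j\text{ met}}(\gamma_j^2+\omega_j^2)\lesssim\Gamma+\Delta. \tag{7}$$

**Proposition 4.5.** *We have $E\lesssim\varepsilon^{-4}(\Gamma+A\Delta)$.*

*Proof.* For a short run that is not free, $pe\le10pI$. Observe that
$$(\sigma g_m)_+(\sigma g_k)_-\le\tfrac14(g_m-g_k)^2\le\tfrac12(g_m-\gamma_j)^2+\tfrac12(g_k-\gamma_j)^2 .$$
By (6), $pI\lesssim\ell\omega_j^2/\varepsilon$. These runs thus contribute $O(T\Delta/\varepsilon)$ to the sum in Proposition 4.4.

For a long run whose step $a\ge1$ belongs to block $j$, (6) gives $p\lesssim(|\gamma_j|+\omega_j)/\varepsilon$. By (7) and the Cauchy–Schwarz inequality, we obtain altogether
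$$\varepsilon E\lesssim\varepsilon^{-1}T\Delta+\varepsilon^{-1}\sqrt{E(\Gamma+\Delta)},$$
which implies the claim. ∎

The next result bounds the predicted decrease $W$ from below and the motion $\mathcal V$ from above.

**Proposition 4.6.** *There is an absolute constant $C_1>0$ such that*
$$\varepsilon^3W\ge\tfrac A2\Gamma_0-C_1(\Gamma+A^2\Delta),\qquad\varepsilon^6\mathcal V\le C_1A^2(\Gamma+\Delta).$$

*Proof.* For a run $\rho$, let $x^\rho$ equal $x$ on $\rho$ and $0$ elsewhere. By linearity, $W$ is the sum of the contributions of the sequences $x^\rho$. Any difference $x_k-x_l$ involves at most two runs, so $V_j(x)^2\le2\sum_\rho V_j(x^\rho)^2$.

Put $H=\varepsilon^{-6}(\Gamma+A^2\Delta)$. By Proposition 4.5, both $E/\varepsilon^2$ and $T^2\Delta/\varepsilon^2$ are $O(H)$.

*Short runs.* Assume $\sigma=1$, and let $S_\rho$ be the total variation of $x^\rho$. Since $x^\rho$ starts and ends at zero, $S_\rho$ is twice its upward variation.

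If $g_m\ge0$ on the whole run, then $x_k$ increases and $x_b\le z_b=t$, so $S_\rho\le2t$. Otherwise $(\gamma_j)_+\lesssim\omega_j$. Then $(g_m)_+\lesssim\omega_j$ on the run, and $p\lesssim\omega_j/\varepsilon$ by (6). In this second case, (4) and $v_a\le e+p$ give
$$S_\rho\le\frac2\varepsilon\Big(v_a+\sum_{m=a}^b(g_m)_+\Big)\lesssim\frac{e+(\ell+1/\varepsilon)\,\omega_j}{\varepsilon}.$$
Using (3) and $T\ge\varepsilon^{-2}$, we conclude that
$$\sum_{\rm short}S_\rho^2\lesssim\varepsilon^{-2}(E+T^2\Delta)\lesssim H.$$
This bounds the contribution of the short runs to $\mathcal V$.

By summation by parts, a short run contributes $-\sum_{j=1}^{J-1}(\gamma_j-\gamma_{j-1})x^\rho_{jT}$ to $W$. It contains at most one multiple of $T$, and each multiple of $T$ lies in at most one run of each coordinate. The short runs therefore contribute $O(\sqrt{\Delta H})$ to $W$.

*Long runs.* For a step $k$ in a block $j$ met by $\rho$, write
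$$x_k^\rho-x^\rho_{k-1}=\theta_k\gamma_j/\varepsilon+r_k,$$
where $\theta_k=1-\beta^{k-a}$ for $a<k\le b$ and $\theta_k=0$ otherwise. By (4), (6) and Proposition 4.3(a), the nonzero remainders satisfy
$$|r_a|=e,\qquad|r_k|\lesssim\beta^{k-a}(e+p)+\frac{\omega_j}\varepsilon\quad(a<k\le b),\qquad|r_{b+1}|\lesssim t+\frac{|\gamma_j|+\omega_j}\varepsilon .$$
Let $R_{\rho,j}$ be the sum of $|r_k|$ over the steps of block $j$. From (3), (7) and the bound on $p$ in the previous proof,
$$\sum R_{\rho,j}^2\lesssim\varepsilon^{-2}E+\varepsilon^{-4}(\Gamma+\Delta)+\varepsilon^{-2}T^2\Delta\lesssim H.$$

On a full block, $\sum_k\theta_k\ge T-1/\varepsilon\ge T/2$. Since $\theta_k\ge0$ everywhere, the long runs contribute to $W$ at least
$$\frac{T}{2\varepsilon}\Gamma_0-O\big(\sqrt{(\Gamma+\Delta)H}\big).$$
The first claim follows, because $\sqrt{(\Gamma+\Delta)H}\le\varepsilon^{-3}(\Gamma+A^2\Delta)$. The second follows from (7) and $V_j(x^\rho)\le T|\gamma_j|/\varepsilon+R_{\rho,j}$. ∎

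So far $\{g_k\}$ could have been any sequence. The smoothness of $f$ enters now, through the Rademacher–Menshov argument.

**Proposition 4.7.** *We have $\Delta\le(\alpha L)^2(1+\log_2T)^2\,\mathcal V$.*

*Proof.* Repeated halving of a block produces $h=1+\log_2T$ levels of dyadic intervals. Every initial segment of the block is a concatenation of such intervals, at most one from each level. For each coordinate, therefore,
$$\delta_j^2\le h\sum_{[k,l]\text{ dyadic}}(g_l-g_k)^2 .$$
Sum over the coordinates and blocks, and use $\|g_l-g_k\|\le\alpha L\|x_l-x_k\|$. On each of the $h$ levels, the terms $\|x_l-x_k\|^2$ add up to at most $\mathcal V$. ∎

### 4.3 Convergence to P-stationary points

We can now prove the first main result.

**Theorem 4.8.** *There are absolute constants $c_0,C>0$ with the following property. Under Assumption 4.1, if $0<\alpha L\le c_0\zeta(\beta)$, then*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\frac{C\alpha\,(f(x_0)-f^*)}{(1-\beta)^3}, \tag{8}$$
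$$\sum_{k\ge1}\operatorname{dist}\big(-\nabla f(x_k),\widehat{\mathcal N}^P_D(x_k)\big)^2\le\frac{C\,(f(x_0)-f^*)}{\alpha(1-\beta)^3}. \tag{9}$$
*Every accumulation point $\bar x$ satisfies $\bar x\in P_D(\bar x-\alpha\nabla f(\bar x))$, and is therefore P-stationary.*

*Proof.* Choose the power of two $T$ so that $2C_1+2\le A<4C_1+4$. Then $A$ is bounded by an absolute constant, and $1+\log_2T\lesssim\log(1/\varepsilon)$. Propositions 4.6 and 4.7 give $\Delta\lesssim c_0^2(\Gamma+\Delta)$. For small $c_0$, therefore,
$$\Delta\lesssim c_0^2\,\Gamma,\qquad\varepsilon^6\mathcal V\lesssim\Gamma. \tag{10}$$

Apply the descent lemma between the two ends of each block and sum. This gives $\alpha(f(x_0)-f(x_N))\ge W-\frac{\alpha L}2\mathcal V$. By Proposition 4.6, (10) and $\alpha L\lesssim c_0\varepsilon^3$,
$$\varepsilon^3\alpha\,(f(x_0)-f(x_N))\ge(1-O(c_0))\,\Gamma-(C_1+1)\Gamma_\partial .$$
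The standard inequality $\|\nabla f\|^2\le2L(f-f^*)$ yields
$$\Gamma_\partial\lesssim c_0\,\varepsilon^3\alpha\big[(f(x_0)-f^*)+(f(x_N)-f^*)\big].$$
For small $c_0$ we thus obtain
$$\Gamma+\varepsilon^3\alpha\,(f(x_N)-f^*)\le3\varepsilon^3\alpha\,(f(x_0)-f^*). \tag{11}$$
Since $\sum_{k\le N}\|v_k\|^2\le\mathcal V\lesssim\varepsilon^{-6}\Gamma$ and $J$ is arbitrary, (8) follows.

Next, $(z_k-x_{k+1})/\alpha$ is a proximal normal at $x_{k+1}$. Its distance from $-\nabla f(x_{k+1})$ is at most
$$\big((1+\alpha L)\|v_{k+1}\|+\|v_k\|\big)/\alpha,$$
which gives (9). Finally, $v_k\to0$. Along a subsequence with $x_k\to\bar x$, we then have $x_{k+1}\to\bar x$ and $z_k\to\bar x-\alpha\nabla f(\bar x)$. The graph of $P_D$ is closed, and the last claim follows. ∎

In particular, the smallest stationarity residual among the first $k$ iterates decays at least like $k^{-1/2}$, with no dependence on the dimension.

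**Corollary 4.9.** *In the setting of Theorem 4.8, let $D=\{x:\|x\|_0\le s\}$, and let $f$ be strongly convex on every $s$-dimensional coordinate subspace. Then the whole sequence converges to a P-stationary point.*

*Proof.* The function $f$ is coercive on $D$, so the sequence is bounded by (11) and (8). A P-stationary point minimizes $f$ on the subspace determined by its support, so there are finitely many such points. Since $v_k\to0$, the set of accumulation points is connected, and hence a singleton. ∎

## 5 The Stepsize Bound is Sharp

We now construct a periodic orbit on a sparsity set. In this section $\varepsilon=1-\beta$ is smaller than a suitable absolute constant, and the other letters of Section 4 are free for reuse. We fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

Informally, exactly one variable is set to zero at each iteration, and the momentum may then throw it very far. Some variables are thrown along the negative gradient and others against it. We balance the two effects so that the objective returns to its initial value. The long displacements leave room for the gradient to change very slowly, and the balance allows this change to be spread over logarithmically many time scales.

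### 5.1 One group of variables

Set
$$\rho=10^{-2},\qquad M=\lfloor10^{-6}/\varepsilon\rfloor,\qquad\tau=10^4M,\qquad k_*=\tau-4M,\qquad\mathcal L=\tfrac12\log\tau,$$
so that $0.009\le\varepsilon\tau\le\rho$. Let $h_k=\rho(4M-|k-k_*|)_+$ for $0\le k\le\tau$, extended $\tau$-periodically. Let $\varphi_m=1+\beta+\dots+\beta^m$ for $m\ge0$, and $\varphi_m=0$ for $m<0$.

With $\langle k\rangle=\max\{|k|,2\tau\}$, define
$$\Lambda(k)=\chi\Big(\frac1{\mathcal L}\log\frac{\langle k\rangle}{2\tau}\Big),\qquad\pi(k)=\Lambda(k+1)-\beta\Lambda(k).$$
Thus $\Lambda=1$ for $|k|\le2\tau$, and $\Lambda=0$ for $|k|\ge2\tau^{3/2}$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi(k)-\Psi(k-1)=\Lambda(k)$.

A *group* consists of $d=\tau-M$ variables. Its trajectory $\xi_k\in\mathbb R^d$, $k\in\mathbb Z$, depends on a parameter $u\in[1/20,1]$. The variables are of two types.

- **Returners.** For $j=1,\dots,M$, one variable is *scheduled* at the two times $a_j=1000j$ and $b_j=k_*-2j$. Its trajectory is
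$$\Psi(k)-a_j-t_j(\varphi_{k-a_j}-1)-h_{b_j}\varphi_{k-b_j},\qquad\text{where } t_j=\frac{b_j-a_j-h_{b_j}}{\varphi_{b_j-a_j}-1}.$$
- **Carriers.** One variable is scheduled at each remaining time $c\in\{1,\dots,\tau\}$. Let $s_c=(h_c-3\rho)_+$, and let $u_c=u$ if $s_c>0$ and $u_c=2$ otherwise. Its trajectory is
$$u_c(\Psi(k)-c)+s_c(\varphi_{k-c}-1).$$

Let $\mathbf u\in\mathbb R^d$ have entries $1$ for the returners and $u_c$ for the carriers. For $1\le k\le\tau$, let $\nu_k\in\mathbb R^d$ be supported on the variable scheduled at time $k$. Its value there is $t_j$, $h_{b_j}$ or $-s_c$, according to whether $k$ is $a_j$, $b_j$ or $c$. Put $\nu_k=0$ for all other $k$. By construction,
$$\xi_k-\xi_{k-1}=\Lambda(k)\mathbf u+w_k,\qquad w_k=-\sum_{l\le k}\beta^{k-l}\nu_l, \tag{12}$$
and consequently
$$\xi_{k+1}+\nu_{k+1}=\xi_k+\beta(\xi_k-\xi_{k-1})+\pi(k)\mathbf u. \tag{13}$$

Finally, let $\Theta_k=\|\nu_k\|$ for $1\le k\le\tau$, extended $\tau$-periodically. The next result says that hard thresholding can select exactly the scheduled variable.

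**Proposition 5.1.** *For every $k\in\mathbb Z$, the variable scheduled at time $k$, if any, vanishes in $\xi_k$. All other entries have magnitude at least $\Theta_k$. For $k\le0$ all entries are negative, while for $k>\tau$ the carriers are positive and the returners are negative.*

*Proof.* See Appendix A. ∎

### 5.2 A periodic orbit

Let $S$ be the diagonal matrix that changes the signs of the carriers. For a large integer $Q$, set $P=Q\tau$ and $\chi_k=\chi(2k/P-1/2)$, and define
$$X_k=\chi_k\xi_k+(1-\chi_k)S\xi_{k-P}\quad(0\le k\le P),\qquad X_{k+P}=SX_k .$$
Then $X_k=\xi_k$ for $|k|\le P/4$. Let $N_k=\nu_k$ for $1\le k\le P$, with $N_{k+P}=SN_k$, and put
$$G_k=X_{k+1}+N_{k+1}-X_k-\beta(X_k-X_{k-1}).$$

We use $Q$ groups, each delayed by $\tau$ with respect to the previous one. In dimension $n_0=Qd$, define
$$\bar x_k=(X_{k-q\tau})_{q=0}^{Q-1},\qquad\bar g_k=(G_{k-q\tau})_{q=0}^{Q-1},\qquad\bar\nu_k=(N_{k-q\tau})_{q=0}^{Q-1}.$$
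These sequences are $2P$-periodic and satisfy
$$\bar x_{k+1}+\bar\nu_{k+1}=\bar x_k+\beta(\bar x_k-\bar x_{k-1})+\bar g_k. \tag{14}$$

We call $k-q\tau$, modulo $P$, the *age* of group $q$. At each time exactly one group has age in $\{1,\dots,\tau\}$. Also, when $0<\chi_k<1$, the two vectors averaged in $X_k$ have the same signs. Proposition 5.1 therefore gives the following property.

> **(T)** At each time $k$, one entry of $\bar x_k$ is zero and supports $\bar\nu_k$, with $\|\bar\nu_k\|=\Theta_k$. All other entries of $\bar x_k$ have magnitude at least $\Theta_k$.

It remains to show that $\bar g_k$ is the gradient of a very smooth function. Define its values by $F_0=0$ and $F_{k+1}-F_k=\langle\bar g_k,\bar x_{k+1}-\bar x_k\rangle$.

**Proposition 5.2.** *For $Q$ large enough, there is $u\in[1/20,1]$ such that $\{F_k\}$ is $\tau$-periodic and the following holds. Whenever $1\le m=k-j\le P$, with $\mu(m)=m\min\{m,\tau\}$,*
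$$\|\bar x_k-\bar x_j\|^2\gtrsim\tau^3\mu(m), \tag{15}$$
$$\|\bar g_k-\bar g_j\|^2\lesssim\frac{\mu(m)}{\tau^3\mathcal L^2}, \tag{16}$$
$$|F_k-F_j-\langle\bar g_j,\bar x_k-\bar x_j\rangle|\lesssim\frac{\mu(m)}{\mathcal L}. \tag{17}$$

*Proof.* See Appendix A. ∎

### 5.3 Accumulation at non-stationary points

We can now prove the second main result.

**Theorem 5.3.** *There are absolute constants $C_0>0$ and $\beta_0<1$ such that, for every $\beta\in[\beta_0,1)$, there is an integer $n_0$ with the following property. Let $n>s\ge n_0$, $D=\{x\in\mathbb R^n:\|x\|_0\le s\}$ and $\alpha L\ge C_0\zeta(\beta)$. Then there is a function $f$, bounded from below and with $L$-Lipschitz gradient, for which iteration (2) started at $x_0=0$ behaves as follows:*

(a) *every projection is unique;*

(b) *the iterates converge to a nonconstant periodic orbit;*

(c) *no accumulation point is M-stationary.*

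*Proof.* Any two of the $2P$ points of the orbit are at cyclic distance at most $P$. By Proposition 5.2 they are distinct, and the values $-F_k$ and gradients $-\bar g_k$ satisfy the hypotheses of Proposition 2.4 with some
$$\lambda\lesssim1/(\tau^3\mathcal L)\lesssim\zeta(\beta).$$

To remove ties, replace $\bar g_k$ with $\bar g_k-\delta\bar\nu_{k+1}$. For small $\delta\in(0,1)$ the hypotheses still hold with $2\lambda$. They also survive if we prescribe zero value and zero gradient outside a large enough ball. We obtain a compactly supported function $\phi$ on $\mathbb R^{n_0}$, with $14\lambda$-Lipschitz gradient, such that $-\nabla\phi(\bar x_k)=\bar g_k-\delta\bar\nu_{k+1}$.

We next arrange to start at the origin. Write $Y=(x,y,y')\in\mathbb R^{n_0}\times\mathbb R^{s-n_0+1}\times\mathbb R^{n-s-1}$. For large $R$, let
$$\Phi_0(Y)=\phi(x)+\tfrac{\lambda'}2\|y-R\mathbf 1\|^2,\qquad\lambda'=\min\{\lambda,(1-\sqrt\beta)^2\}.$$
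The polynomial $r^2-(1+\beta-\lambda')r+\beta$ has both roots in $(0,1)$. Hence the unconstrained heavy-ball iterates for $y$, with unit stepsize and started at rest at $0$, are $y_k=R\eta_k\mathbf 1$. Here $\eta_k$ does not depend on $R$ and increases strictly from $\eta_0=0$ to $1$.

Set $Y_{-1}=Y_0=0$ and $Y_k=(\bar x_k,y_k,0)\in D$ for $k\ge1$. For $k\ge2$, (14) gives
$$Y_k-\nabla\Phi_0(Y_k)+\beta(Y_k-Y_{k-1})=\big(\bar x_{k+1}+(1-\delta)\bar\nu_{k+1},\,y_{k+1},\,0\big).$$
By (T), for large $R$ the unique projection of this point is $Y_{k+1}$.

For $k=0,1$, the left side equals $Y_{k+1}+c_k$ for some vector $c_k$ independent of $R$. Let $\eta=\frac12\min\{\eta_1,\eta_2-\eta_1\}$ and
$$\Phi(Y)=\Phi_0(Y)+\sum_{k=0}^1\langle c_k,Y-Y_k\rangle\,\chi\Big(\frac{\|Y-Y_k\|^2}{\eta^2R^2}\Big).$$
The $k$-th correction has gradient $c_k$ at $Y_k$. It vanishes near all other iterates and near their accumulation points, and its Hessian tends to zero uniformly as $R\to\infty$. For large $R$, the function $\Phi$ is thus bounded from below and has a $15\lambda$-Lipschitz gradient.

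Take $f=\Phi/\alpha$, and choose $C_0$ so that $15\lambda\le C_0\zeta(\beta)$. Then (2) generates exactly $\{Y_k\}$, which proves (a) and (b).

The accumulation points are $(\bar x_k,R\mathbf 1,0)$. In the group with age in $\{1,\dots,\tau\}$, each entry of $\bar g_k$ is, up to sign, an entry of $\varepsilon\mathbf u$, and so is nonzero. At most one of these entries was modified, and at most one carrier vanishes. Hence some nonzero variable has a nonzero partial derivative, which proves (c). ∎

**Remark 5.4.** Applying $f$ to the diagonal of an $n\times n$ matrix keeps all iterates diagonal. Theorem 5.3 therefore also holds on the set of matrices of rank at most $s$. Theorem 4.8 does not cover that set.

## 6 Conclusions

Under sparsity, complementarity, switching and vanishing constraints, the momentum parameter of the projected heavy-ball method never has to be reduced. A small constant stepsize suffices for every $\beta<1$, and its largest order that is safe over the whole class is $\zeta(\beta)/L$. The result also quantifies a benefit of curve backtracking [2]: on sparsity sets, keeping the momentum fixed can cost a factor of order $(1-\beta)^2/\log(1/(1-\beta))$ in the stepsize, compared with the convex guarantee.

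The analysis has some limits. Unlike [2], it needs a global Lipschitz constant. The absolute constants were not optimized, so the bound identifies an order and is not a tuning rule. The lower bound uses a nonconvex objective and a large sparsity level, and larger stepsizes may be safe for convex objectives or for particular sign-pattern sets. Whether every fixed $\beta<1$ is admissible under rank constraints remains open.

## Appendix A. Additional Proofs

### Proof of Proposition 5.1

Direct substitution shows that each variable vanishes at its scheduled times.

We first bound $t_j$. The number $\ell=b_j-a_j$ lies in $[0.89\tau,\tau]$, so $0.008\le\varepsilon\ell\le0.01$. Hence
$$0.99\,\ell\le\varphi_\ell-1\le\frac{1-e^{-\varepsilon\ell}}\varepsilon\le\ell(1-0.49\,\varepsilon\ell)\le0.9961\,\ell .$$
Since $h_{b_j}\le10^{-5}\ell$, we get $1.0038\le t_j\le2$.

Call $k$ *special* if it is congruent to some $a_i$ modulo $\tau$. Distinct special times are at least $1000$ apart. We have $\Theta_k\le2$ at special times, and $\Theta_k\le h_k$ at all other times. The sequence $h$ is $\rho$-Lipschitz and bounded by $4\rho M$. Below, $\xi_k$ denotes the entry under consideration.

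**Carriers.** The entry is negative before $c$ and positive after $c$. For $k\ne c$,
$$|\xi_k|\ge\beta s_c+u_c\min\{|k-c|,\tau\}.$$
Since $\beta s_c\ge h_c-4\rho$ and $u_c\ge5\rho$, this is at least $h_c+\rho\min\{|k-c|,\tau\}\ge h_k$. At a special time it is also at least $2$. Indeed, either $u_c=2$, or $\tau-8M<c<\tau$ and then $|k-c|\ge1000$.

**Returners.** Write $h=h_{b_j}\in[2\rho M,4\rho M]$. We distinguish four cases.

1. *$k<a_j$.* Here $\xi_k=\Psi(k)-a_j+t_j$, which is at most $-998$ at special times. For $0<k<a_j$ we have $h_k=0$. For $k\le0$ we have $-\xi_k>\min\{|k|,2\tau\}\ge h_k$.

2. *$a_j<k<b_j$.* The increments are $1-t_j\beta^{k-a_j}$. Up to time $a_M=\tau/10$ they are at most $1-1.0038\cdot0.999<-0.002$, so $\xi_k\le-2$ at special times. Moreover, $1-t_j\beta^{l-a_j}\le\varepsilon\tau\le\rho$ for $a_j<l\le\tau$. Therefore
$$\xi_k=h-\sum_{l=k+1}^{b_j}(1-t_j\beta^{l-a_j})\ge h-\rho(b_j-k),$$
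and the right side equals $h_k$ whenever $h_k>0$.

3. *$k=b_j+1$.* A carrier is scheduled at this time, and $-\xi_k\ge\beta h-\rho\ge h-2\rho=s_k=\Theta_k$.

4. *$k=b_j+m$ with $m\ge2$.* Here
$$-\xi_k\ge0.99\,h\min\{m,\tau\}-\min\{m,3\tau^{3/2}\}.$$
Recall that $h\gtrsim\tau$ and that $\tau$ is large. For $m=2$ the right side exceeds $h+2\rho\ge\Theta_k$. For $m\ge3$ it exceeds $2h\ge4\rho M\ge\Theta_k$.

The claims about signs are contained in these estimates. ∎

### Proof of Proposition 5.2

We write $O_\varepsilon(\cdot)$ for bounds that may depend on $\varepsilon$, but not on $Q$ or $u$. The symbol $o(1)$ refers to $Q\to\infty$ with $\varepsilon$ fixed, uniformly in $u$.

**Step 1: proof of (15).** Call *heavy* the $2M$ carriers with $k_*<c\le k_*+2M$. They have $s_c\gtrsim\tau$. By (12), their increments are nonnegative after age $\tau$, and are $\gtrsim\tau$ at ages in $(\tau,10\tau]$.

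If $m\le8\tau$, consider the group whose age at time $j$ lies in $[\tau,2\tau)$. Each of its heavy carriers moves by $\gtrsim\tau m$, which gives (15).

If $8\tau<m\le P$, there are $\gtrsim m/\tau$ groups whose age $r$ at time $k$ lies in $[2\tau,\min\{m,P/4\}]$. Their heavy carriers are $\gtrsim\tau^2$ in $X_r$. They are negative in $X_{r-m}=SX_{r-m+P}$, because $2\tau\le r-m+P\le P$. The squared distance is thus $\gtrsim(m/\tau)\cdot\tau\cdot\tau^4$, as required.

**Step 2: passing to infinitely many groups.** Define the square-summable sequences
$$\hat g_k=(\pi(k-q\tau)\mathbf u)_{q\in\mathbb Z},\qquad\hat v_k=(\xi_{k-q\tau}-\xi_{k-1-q\tau})_{q\in\mathbb Z}.$$
By (13), $G_r=\pi(r)\mathbf u$ for $|r|<P/4$. The trajectory $\xi_r$ is constant for very negative $r$ and converges geometrically as $r\to\infty$. Hence $G_r$ and $X_{r+1}-X_r$ are $O_\varepsilon(1/P)$ for $P/16\le r\le15P/16$. The groups with these ages contribute only $O_\varepsilon(Q/P^2)$ to the corresponding squared norms.

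Consequently, for each fixed $m_0$ and uniformly over $|l-j|\le m_0$,
$$\|\bar g_l-\bar g_j\|=\|\hat g_l-\hat g_j\|+o(1),\qquad\langle\bar g_j,\bar x_{l+1}-\bar x_l\rangle=\langle\hat g_j,\hat v_{l+1}\rangle+o(1). \tag{18}$$
The same bounds give $\|X_r\|=O_\varepsilon(1)$ and $\sum_{q=0}^{Q-1}\|G_{j-q\tau}\|=O_\varepsilon(1)$. Thus, for all $j$ and $k$,
$$\|\bar g_j\|=O_\varepsilon(1),\qquad\langle\bar g_j,\bar x_k\rangle=O_\varepsilon(1). \tag{19}$$

**Step 3: basic estimates.** The function $\Lambda(r)$ is $O(1/\mathcal L)$-Lipschitz in $\log\langle r\rangle$. As a function of a real variable, it satisfies $|\Lambda'(r)|\lesssim1/(\mathcal L\langle r\rangle)$ and $|\Lambda''(r)|\lesssim1/(\mathcal L\langle r\rangle^2)$.

Write $\pi(r)=\varepsilon\Lambda(r)+(\Lambda(r+1)-\Lambda(r))$, and let $r^\circ=\min\{\langle r\rangle,\langle r+m\rangle\}$. Between $r$ and $r+m$, the first term changes by $O(\log(1+m/r^\circ)/(\tau\mathcal L))$. The second changes by $O(\min\{1,m/\tau\}/(\mathcal Lr^\circ))$, which is of no larger order. Therefore
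$$|\pi(r+m)-\pi(r)|\lesssim\frac{\log(1+m/r^\circ)}{\tau\mathcal L}. \tag{20}$$
Since $\pi(0)=\varepsilon$ and $|\pi|\lesssim\varepsilon$, the function $\psi=1-\pi/\varepsilon$ satisfies
$$|\psi(r)|\lesssim\min\{1,\ |r|/(\tau\mathcal L)\}. \tag{21}$$

Next, $\|\mathbf u\|^2\le4\tau$, and each entry of $w_r$ is $O(\tau\beta^r)$ for $r\ge1$ and zero for $r\le0$. It follows that $\|\hat v_k\|\lesssim\tau^{3/2}$.

Set $\kappa_r=\varepsilon\langle\mathbf u,w_{r+1}\rangle$. Then $\kappa_r=0$ for $r<0$, and $|\kappa_r|\lesssim\tau\beta^r$. We have $\sum_{k=1}^\tau h_k=16\rho M^2$ and $\sum_jh_{b_j}=3\rho M^2+O(M)$, so
$$\sum_r\kappa_r=-\sum_l\langle\mathbf u,\nu_l\rangle=u\sum_cs_c-\sum_j(t_j+h_{b_j})=\rho M^2(13u-3)+O(M). \tag{22}$$

**Step 4: choice of $u$.** A time shift by $\tau$ only permutes the groups and applies $S$ to one of them. The increments of $F$ are therefore $\tau$-periodic. By (18), (12) and (21),
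$$F_\tau=\|\mathbf u\|^2\sum_r\pi(r)\Lambda(r+1)+\sum_r(1-\psi(r))\kappa_r+o(1)=\sum_r\kappa_r+O(\tau^2/\mathcal L)+o(1),$$
where we used that the first term is $O(\tau^{3/2})$.

For small $\varepsilon$ and large $Q$, (22) shows that $F_\tau<0$ at $u=1/20$ and $F_\tau>0$ at $u=1$. By continuity we can choose $u$ with $F_\tau=0$. Then $F$ is $\tau$-periodic, $F_k=O_\varepsilon(1)$, and
$$\Big|\sum_r\kappa_r\Big|\lesssim\tau^2/\mathcal L. \tag{23}$$

By (19), the left sides of (16) and (17) are now $O_\varepsilon(1)$. Both inequalities thus hold for $m>m_0$, where $m_0$ depends only on $\varepsilon$. For $m\le m_0$ and large $Q$, (18) reduces them to the same bounds for
$$\|\hat g_k-\hat g_j\|^2\qquad\text{and}\qquad\mathcal R=\sum_{l=j}^{k-1}\langle\hat g_l-\hat g_j,\hat v_{l+1}\rangle .$$

**Step 5: proof of (16).** For $a>0$ we have $\sum_{q\ge1}\log^2(1+a/q)\lesssim\min\{a^2,a\}$. Hence (20) gives
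$$\|\hat g_k-\hat g_j\|^2\lesssim\frac{\tau}{\tau^2\mathcal L^2}\sum_{q\ge1}\log^2\Big(1+\frac m{q\tau}\Big)\lesssim\frac{\mu(m)}{\tau^3\mathcal L^2}.$$

**Step 6: proof of (17).** If $m\le\tau$, Step 5 and $\|\hat v_l\|\lesssim\tau^{3/2}$ give $|\mathcal R|\lesssim m^2/\mathcal L$.

Let $m>\tau$, and split $\hat v$ according to (12). At any time, $\Lambda$ is nonzero for $O(\tau^{1/2})$ groups, and $|\pi|\,\|\mathbf u\|^2\lesssim1$. The terms $\Lambda\mathbf u$ thus contribute $O(m\tau^{1/2})=O(m\tau/\mathcal L)$ to $\mathcal R$. The terms $w$ contribute
$$\sum_{r\ge0}\kappa_r\sum_{q\in I_r}\big(\psi(j-q\tau)-\psi(r)\big),\qquad I_r=\{q:\ j\le q\tau+r<k\}.$$

Each $I_r$ has $O(m/\tau)$ elements, so $Z=\sum_{q\in I_0}\psi(j-q\tau)$ is $O(m/\tau)$. The sets $I_r$ and $I_0$ differ in $O(1+r/\tau)$ elements, all of which satisfy $|j-q\tau|\le m+r$. By (21), the inner sum therefore equals
$$Z+O\Big(\big(1+r/\tau\big)^2\frac m{\tau\mathcal L}\Big).$$
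Using (23) and $|\kappa_r|\lesssim\tau\beta^r$, the absolute value of the contribution is at most a constant times
$$\frac m\tau\cdot\frac{\tau^2}{\mathcal L}+\frac m{\mathcal L}\sum_{r\ge0}\beta^r(1+r/\tau)^2\lesssim\frac{m\tau}{\mathcal L}.$$
This proves (17). ∎
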